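\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\large\bf Computing control invariant sets with a fixed number of random tests per cell:\\ A sharp threshold and the collapse of subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph algorithms for the largest robust control invariant set are analysed with exact images of cells, but are run with a few test points per cell. This paper determines what they compute when every test uses an independent random input. The systems are smooth, with box constraints and an input that acts at every state. For accessible systems without disturbances, we find a sharp threshold $k_c$, given by escape rates. With a fixed number $k>k_c$ of tests per cell, the output converges to the largest control invariant set in the Hausdorff distance as the cell size $h$ tends to zero. For $k<k_c$, its density vanishes on part of that set. For a controllable hyperbolic linear system whose bounded two-sided trajectories lie strictly inside the state constraint, $k_c$ is the product of the moduli of the unstable eigenvalues, the constant of the data-rate theorem. With finitely many disturbance values, an explicit fixed number of tests still suffices, provided a strictly invariant set can be reached from a dense subset of the largest one. Subdivision destroys this convergence. Unless some set is invariant under all inputs, subdivision with any fixed number of tests, or with $o(\log\log(1/h))$ tests, almost surely returns the empty set. For finitely many disturbance values this order is sharp.
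\end{abstract}

\noindent{\bf Keywords:} Nonlinear systems; Invariant sets; Symbolic image; Random graphs; Escape rate.

\section{Introduction}\label{s1}

The largest robust control invariant set (RCIS) consists of the states from which feedback can enforce the constraints forever, whatever the disturbance does. It bounds the region in which any constrained controller can operate \cite{blanchini}.

For nonlinear systems the set is usually computed on a grid. The symbolic image \cite{osipenko} and the subdivision method \cite{dellnitz} replace the dynamics by a directed graph on cells. Decardi-Nelson and Liu \cite{source} extended this construction to systems with inputs and disturbances, and later developed faster and distributed versions \cite{efficient,distributed}. Their convergence analysis uses the exact image of each cell. Their computations use finitely many test points, with random sampling listed among the options, and the number of points per cell stays fixed as the grid is refined.

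Rigorous implementations close this gap by changing the algorithm. They enclose the image of a cell \cite{junge,rieger} and, for control systems, refine an input grid together with the state grid \cite{junliu}. This needs a Lipschitz bound or an interval model, and the freedom to choose the inputs. Recorded transitions offer no such freedom. They have been used in optimization-based methods \cite{korda}, but we know of no result that identifies the output of the plain graph algorithm with a bounded number of random tests per cell. The difficulty is that a positive fraction of the cells then receives no useful input. Removing them invalidates other cells, and over an infinite horizon the losses may spread through the whole graph.

Related thresholds are known in motion planning, where nearby samples are joined by a local planner \cite{solovey}, and for components and cores of inhomogeneous random graphs \cite{bjr,riordan,bloznelis}. The latter results require the edge law to have a density. Here the successors of a state lie on a surface of the dimension of the input, which may be far smaller than that of the state.

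This paper treats smooth systems with box constraints and an input that acts at every state. The inputs of different tests are independent. We prove the following.
\begin{itemize}
\item For accessible systems without disturbances, $k\ge2$ tests per cell give a limit density of selected cells. This density is positive near every point of the largest control invariant set if $k>k_c$, and is not if $k<k_c$. The threshold $k_c$ is determined by the rates at which randomly driven trajectories leave the constraint set. Above it, the output converges in the Hausdorff distance (Theorems \ref{density} and \ref{threshold}).
\item For controllable linear systems with the origin inside the constraints, the expected number of selected cells stays bounded when $k<k_c$. If the system is hyperbolic and its bounded two-sided trajectories lie strictly inside the state constraint, then $k_c=\prod_{|\lambda|>1}|\lambda|$, the product being over its eigenvalues (Theorem \ref{linear}). Thus $\log k_c$ is the minimal data rate for stabilization \cite{tatikonda,nair}. For the linear example of \cite{source} without its disturbance, two tests per cell suffice and one does not.
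\item With $\ell$ disturbance values, any $k>2\theta^{-1}\log(2\ell)$ gives Hausdorff convergence. Here $\theta$ is the fraction of safe inputs on a strictly invariant set, which must be reachable from a dense subset of the largest RCIS (Theorem \ref{robust}).
\item If no set is invariant under all inputs, subdivision with $o(\log\log(1/h))$ tests per cell of size $h$ almost surely ends with the empty set. For finitely many disturbance values, any schedule of larger order, started on a fine enough grid, retains nearly all the volume of a given strictly invariant set (Theorems \ref{collapse} and \ref{growth}).
\end{itemize}
The main tool replaces the random edges by one independent threshold per cell. This device is due to Sellke \cite{sellke} for epidemics and to Kempe, Kleinberg and Tardos \cite{kempe} for cascades. A connection between escape rates and data rates was found by Kawan \cite{kawan}.

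Section \ref{s2} defines the sampled graph. Section \ref{s3} contains the results and their proofs, Section \ref{s4} gives two examples, and Section \ref{s5} states what remains open.

\medskip
\noindent{\bf Notation.} $\Ball$ is the closed unit ball of the infinity norm, $d_H$ is the Hausdorff distance, and $a_+=\max\{a,0\}$. Logarithms are natural. Lebesgue measure on $\Rn$ is scaled so that the state constraint has volume one. A family of cells is identified with its union. The letters $C,c$ denote positive constants that do not depend on the grid. An event holds \emph{with high probability} (whp) if its probability tends to one as the grid is refined.

\section{Preliminaries}\label{s2}

\subsection{System description and problem formulation}

Consider
\begin{equation}\label{sys}
x^+=f(x,u,w),\qquad x\in X\subset\Rn,\quad u\in U\subset\mathbb{R}^m,\quad w\in W\subset\mathbb{R}^d.
\end{equation}
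Let $\nu$ be the uniform probability on $U$. The system is \emph{undisturbed} if $W$ is a single point. The next two assumptions hold throughout.

\begin{assumption}[Constraints and smoothness]\label{a1}
$X$ and $U$ are compact boxes with nonempty interiors, $W$ is nonempty and compact, and $f$ is $C^\infty$ on $\mathbb{R}^{n+m+d}$.
\end{assumption}

\begin{assumption}[Effective input]\label{a2}
At each point of $X\times U\times W$, some partial derivative of $f$ in $u$, of order at least one, is nonzero.
\end{assumption}

For an input affine system this says that the input matrix never vanishes. Let $\pi_{x,w}$ be the law of $f(x,u,w)$ for $u\sim\nu$. There is $\alpha>0$ such that
\begin{equation}\label{ac}
\pi_{x,w}(y+r\Ball)\le Cr^\alpha\qquad(x\in X,\ w\in W,\ y\in\Rn,\ r>0).
\end{equation}
Indeed, near each point some directional derivative in $u$ of a component of $f$, of some order $i\ge1$, is bounded away from zero. On a segment in that direction, the component lies within $r$ of a given value only on a set of length $O(r^{1/i})$ \cite{ccw}. Fubini's theorem and compactness give (\ref{ac}).

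The third assumption is used only where it is cited.

\begin{assumption}[Accessibility]\label{a3}
$W$ is finite and the following hold.
\begin{enumerate}[(a)]
\item For each $w\in W$, the Jacobian of $f$ in $(x,u)$ has rank $n$ almost everywhere on $X\times U$.
\item There is $t_0\ge1$ such that, for each $x_0\in X$ and each disturbance sequence, the Jacobian of $x_{t_0}$ in $(u_0,\dots,u_{t_0-1})$ has rank $n$ almost everywhere on $U^{t_0}$.
\item For each $x\in X$ and $w\ne w'$ in $W$, we have $f(x,u,w)\ne f(x,u,w')$ for almost every $u$.
\end{enumerate}
\end{assumption}

We say that it holds \emph{uniformly} if the ranks in (a) and (b) are full everywhere.

\begin{definition}[Invariant sets]
A set $R\subset X$ is an RCIS if each $x\in R$ has an input $u\in U$ with $f(x,u,W)\subset R$. A compact set $\Omega\subset\inte X$ is strictly invariant if each $x\in\Omega$ has an input $u\in U$ with $f(x,u,W)\subset\inte\Omega$.
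\end{definition}

The largest RCIS is compact and is denoted by $R(X)$. If $\Omega\neq\emptyset$ is strictly invariant, the fraction of safe inputs
\[
\theta_\Omega(x)=\nu\{u:f(x,u,W)\subset\inte\Omega\}
\]
is lower semicontinuous and positive on $\Omega$. Its minimum there is denoted by $\theta(\Omega)>0$.

\subsection{Graph construction}

Let $\C_j$ be the partition of $X$ into $2^{nj}$ congruent boxes obtained by $j$ bisections of every side. Points on common faces are assigned consistently across levels. Put $h=2^{-j}$ and let $c_B$ be the centre of a cell $B$. At level $j$ we use a set $W_j\subset W$ of $\ell_j$ disturbance values, with $d_H(W_j,W)\to0$. If $W$ is finite, we take $W_j=W$ and write $\ell=\#W$.

\begin{definition}[Sampled symbolic image]
A test of a cell $B$ is a pair $(x,u)$, where $x$ is drawn from a prescribed law on the closure of $B$ and $u\sim\nu$ is independent of $x$. Its successors are the points $f(x,u,w)$, $w\in W_j$. The sampled symbolic image consists of $k$ tests of each cell, all independent.
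\end{definition}

The law of $x$ is arbitrary, so it may be uniform on the cell, uniform on its boundary, or concentrated at its centre. Except in Section \ref{subdiv}, we also allow the \emph{Poisson model}, in which the numbers of tests are independent Poisson variables with real mean $k>0$. This model arises when a Poisson number of uniformly distributed pairs $(x,u)$, with mean $kh^{-n}$, is sorted into cells.

If one test succeeds with probability $a$, some test of the cell succeeds with probability
\[
g(a)=1-(1-a)^k\qquad\text{or, in the Poisson model,}\qquad g(a)=1-e^{-ka}.
\]
In both cases $g$ is increasing and concave, $g(0)=0$, $g'(0)=k$ and $g(a)\ge1-e^{-ka}$. It is strictly concave unless there is exactly one test per cell.

\subsection{Set invariance condition}

Given a family $\mathcal D\subset\C_j$, the \emph{selection} from $\mathcal D$ is the largest $S\subset\mathcal D$ such that every cell of $S$ has a test with all its successors in $S$. It is found by repeatedly deleting the cells that violate this condition.

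Without disturbances, the selection is the set of cells from which an infinite path starts, as in \cite{source}. With disturbances, \cite{source} intersects these sets over one graph for each $w$. That allows the input to depend on $w$. We require one input to serve all $w$, as the definition of an RCIS does.

We compare two algorithms.
\begin{itemize}
\item The \emph{single grid algorithm} returns the selection $K_j$ from $\C_j$.
\item The \emph{subdivision algorithm} starts with $R_{j_0}=K_{j_0}$. For $j>j_0$ it draws fresh tests and returns the selection $R_j$ from the level-$j$ cells inside $R_{j-1}$. Its limit is $R_\infty=\bigcap_j\overline{R_j}$.
\end{itemize}

\begin{lemma}\label{outer}
For each $\eps>0$ and all large $j$, every realization satisfies $K_j\subset R(X)+\eps\Ball$. Every realization of $R_\infty$ is an RCIS.
\end{lemma}

\begin{proof}
Take any selections at levels tending to infinity, and let $L$ be the set of subsequential limits of their points. If $x\in L$, then along a subsequence there are tests $(x_i,u_i)\to(x,u)$ whose successors lie in the respective selections. Each $w\in W$ is a limit of disturbance values used at these levels, so $f(x,u,w)\in L$. Hence $L$ is an RCIS and $L\subset R(X)$. Both assertions follow, the first by compactness.
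\end{proof}

It remains to determine how much of $R(X)$ the algorithms keep.

\section{Main results}\label{s3}

We first describe the law of the selection. We then study a single grid, subdivision and linear systems in turn. Two standard facts are used repeatedly.

The first is McDiarmid's inequality \cite{mcdiarmid}. If changing the $i$-th of several independent variables changes $Y$ by at most $b_i$, then
\[
\Pr(|Y-\E Y|>s)\le2\exp\Big(-2s^2\Big/\sum_i b_i^2\Big).
\]
The second follows from the implicit function theorem. A smooth map into $\Rn$ that has rank $n$ on a compact set carries Lebesgue measure on a neighbourhood of that set to a measure with bounded density. The bound is locally uniform in any parameters. We call this the \emph{submersion bound}.

\subsection{The law of the selection}

For $S\subset\C_j$, let $a_B(S)$ be the probability that one test of $B$ has all its successors in $S$, and put $F_B(S)=g(a_B(S))$. These are deterministic increasing functions of $S$. Give the cells independent thresholds $\tau_B$, uniform on $(0,1]$, and define
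\[
T(S)=\{B\in\C_j:\tau_B\le F_B(S)\}.
\]
The following is the threshold construction of \cite{sellke,kempe} in the form we need.

\begin{lemma}\label{law}
The selection from $\mathcal D$ has the same law as the largest $S\subset\mathcal D$ with $S\subset T(S)$.
\end{lemma}

\begin{proof}
Let $\beta_B(S)$ be the indicator that some test of $B$ has all its successors in $S$. The random functions $\beta_B$ are independent and increasing, and $\E\beta_B(S)=F_B(S)$. The selection is the limit of the decreasing sequence
\[
S_0=\mathcal D,\qquad S_{t+1}=\{B\in\mathcal D:\beta_B(S_t)=1\}.
\]
Fix a deterministic decreasing sequence $(s_t)$ with $s_0=\mathcal D$ and limit $s_\infty$. We have $S_t=s_t$ for all $t$ exactly when $\beta_B(s_t)=1_{\{B\in s_{t+1}\}}$ for all $B\in\mathcal D$ and all $t$. The probability of this event is a product over $B$. By monotonicity, a cell of $s_\infty$ contributes $F_B(s_\infty)$. A cell of $s_t\setminus s_{t+1}$ contributes $F_B(s_{t-1})-F_B(s_t)$, where $F_B(s_{-1})=1$.

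The law therefore depends only on the functions $F_B$. The indicators $1_{\{\tau_B\le F_B(S)\}}$ are also independent and increasing, with the same means.
\end{proof}

Unless tests are mentioned explicitly, we work with the thresholds. Then $T(K_j)=K_j$, and $T^t(\C_j)$ decreases to $K_j$. In particular,
\begin{equation}\label{post}
S\subset T^t(S)\text{ for some }t\ge1\quad\Longrightarrow\quad S\subset K_j.
\end{equation}
The advantage is that (\ref{post}) can be checked on a family whose cells are chosen independently.

\subsection{Limit density}

In this subsection and the next, $W$ is finite and $k$ is fixed. For a Borel function $\phi:\Rn\to[0,1]$, put
\[
Q\phi(x)=\int_U\prod_{w\in W}\phi(f(x,u,w))\,d\nu(u),\qquad
\Phi\phi=1_{\inte X}\,g(Q\phi),
\]
and let $S_\phi=\{B\in\C_j:\tau_B\le\phi(c_B)\}$. If $\phi$ is continuous, Chebyshev's inequality gives
\begin{equation}\label{lln}
\vol(S_\phi\cap O)\to\int_{O\cap X}\phi\quad\text{in probability, for every Borel set }O.
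\end{equation}
Let $\F$ be the class of continuous functions $\Rn\to[0,1]$ with compact support in $\inte X$. For $\phi\in\F$, each $\Phi^t\phi$ is lower semicontinuous by Fatou's lemma.

\begin{lemma}\label{compare}
Let $\phi,\psi\in\F$ and $t\ge1$, and suppose that $\psi<\Phi^t\phi$ on $\supp\psi$. Then $S_\psi\subset T^t(S_\phi)$ whp. If $\psi=\phi$, then $S_\phi\subset K_j$ whp.
\end{lemma}

\begin{proof}
Changing $\tau_{B'}$ changes $a_B(S_\phi)$ by at most the probability that a test of $B$ has a successor in $B'$. These probabilities are at most $C\ell h^\alpha$ by (\ref{ac}), and they sum to at most $\ell$. McDiarmid's inequality and a union bound over the $h^{-n}$ cells give
\begin{equation}\label{conc}
\max_B|a_B(S_\phi)-\E a_B(S_\phi)|\to0\quad\text{in probability}.
\end{equation}
Given a test with successors in $X$, they all lie in $S_\phi$ with probability $\prod\phi(c_{B'})$, the product being over the distinct cells that contain them. Repeating factors only lowers this product. Since $\phi$ is uniformly continuous and vanishes off $X$, we get $\E a_B(S_\phi)\ge Q\phi(c_B)-o(1)$, uniformly in $B$.

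Choose $\zeta_\eps\in\F$ increasing to $1_{\inte X}$ as $\eps\downarrow0$, and put $\Phi_\eps\phi=\zeta_\eps\,(g(Q\phi)-\eps)_+\in\F$. We have shown that $S_{\Phi_\eps\phi}\subset T(S_\phi)$ whp. Applying this to the deterministic functions $\phi,\Phi_\eps\phi,\dots,\Phi_\eps^{t-1}\phi$ gives $S_{\Phi_\eps^t\phi}\subset T^t(S_\phi)$ whp.

The continuous functions $\Phi_\eps^t\phi$ increase to $\Phi^t\phi$. By compactness of $\supp\psi$, they dominate $\psi$ for small $\eps$. This proves the first assertion, and (\ref{post}) gives the second.
\end{proof}

The functions $\Phi^t1_X$ decrease to a fixed point $q=q_k$ of $\Phi$. It dominates every $\phi$ that satisfies $\phi\le\Phi^t\phi$ for some $t\ge1$.

\begin{theorem}\label{density}
Let Assumption \ref{a3} hold and let $O$ be a Borel set. For each $\eps>0$, we have $\vol(K_j\cap O)\le\int_Oq+\eps$ whp. Moreover,
\[
\vol(K_j\cap O)\to\int_Oq\quad\text{in probability}
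\]
in each of the following cases:
\begin{enumerate}[(i)]
\item the system is undisturbed and $g$ is strictly concave;
\item the model is Poisson, and $k$ is not one of the at most countably many discontinuities of the nondecreasing function $k\mapsto\int q_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Assumption \ref{a3}(c) and compactness, the probability that two successors of a test share a cell tends to zero uniformly in $B$. Hence $\E a_B(S_\phi)\le Q\phi(c_B)+o(1)$ for every continuous $\phi:\Rn\to[0,1]$. The bound (\ref{conc}) also holds for such $\phi$.

Choose continuous $\zeta^\eps:\Rn\to[0,1]$ decreasing to $1_X$, and put $\Psi_\eps\phi=\zeta^\eps\min\{1,g(Q\phi)+\eps\}$. Then $T(S_\phi)\subset S_{\Psi_\eps\phi}$ whp. Since $\C_j=S_{\zeta^\eps}$,
\[
K_j\subset T^t(\C_j)\subset S_{\Psi_\eps^t\zeta^\eps}\quad\text{whp}.
\]
As $\eps\downarrow0$, the function $\Psi_\eps^t\zeta^\eps$ decreases to the $t$-th iterate of $\phi\mapsto1_Xg(Q\phi)$ at $1_X$. By Assumption \ref{a3}(a), changing $\phi$ on a null set changes $Q\phi$ only on a null subset of $X$. This iterate therefore equals $\Phi^t1_X$ almost everywhere. Now use (\ref{lln}), with $t$ large and then $\eps$ small.

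\emph{A smoothing property.} Define
\[
P\phi(x)=1_{\inte X}(x)\sum_{w\in W}\int_U\phi(f(x,u,w))\,d\nu(u).
\]
Since $g$ is $k$-Lipschitz,
\begin{equation}\label{lip}
|\Phi^{t}\phi-\Phi^{t}\psi|\le k^{t}P^{t}|\phi-\psi|.
\end{equation}
For each $x\in X$ and each disturbance sequence, Assumption \ref{a3}(b) gives a compact set of input sequences, of probability as close to one as we wish, on which the rank is full. The submersion bound applies to this set for all initial states near $x$. Covering $X$ by finitely many such neighbourhoods, we obtain
\begin{equation}\label{uac}
\sup_xP^{t_0}1_E(x)\to0\quad\text{as }\vol E\to0.
\end{equation}
Thus, for functions with values in $[0,1]$ that vanish off $X$, the map $\Phi^{t_0}$ turns $L^1$ convergence into uniform convergence. Approximating by elements of $\F$ shows that $\Phi^{t_0}\phi$ is lower semicontinuous for every such Borel $\phi$.

\emph{Lower bound.} In case (i), let $\tilde q=\lambda q$ with $0<\lambda<1$. In case (ii), let $\tilde q=q_{k'}$ with $k'<k$. Then $\tilde q\le q$, and $\int(q-\tilde q)$ can be made arbitrarily small. Also $\Phi\tilde q\ge\tilde q$, and for each $\eta>0$ the difference is bounded below by a positive constant on $\{\tilde q\ge\eta\}$. In case (i) this holds because $g(\lambda a)>\lambda g(a)$ on $[\eta/k,1]$. In case (ii) it holds because $e^{-k'a}>e^{-ka}$ there.

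By (\ref{uac}), choose $\eta$ so that $E=\{0<\tilde q<\eta\}$ satisfies $k^{t_0}P^{t_0}1_E\le1/2$. Let $\delta>0$ be smaller than the positive constant above, and put $\phi=(\tilde q-\delta1_E)_+$. By (\ref{lip}),
\[
\Phi^{t_0}\phi\ge\Phi^{t_0}\tilde q-\delta/2\ge\Phi\tilde q-\delta/2\ge\phi+\delta/2\quad\text{on }\{\phi>0\}.
\]
So $\psi=(\Phi^{t_0}\phi-\delta/2)_+$ is lower semicontinuous and $\phi\le\psi\le q$. Choose $\chi\in\F$ with $\chi\le\psi$, supported in the open set $\{\psi>0\}$, and close to $\psi$ in $L^1$. By the smoothing property,
\[
\Phi^{t_0}\chi\ge\Phi^{t_0}\psi-\delta/4\ge\Phi^{t_0}\phi-\delta/4>\chi\quad\text{on }\supp\chi.
\]
Lemma \ref{compare} gives $S_\chi\subset K_j$ whp. Since $\int(q-\chi)$ can be made arbitrarily small, (\ref{lln}) completes the proof.
\end{proof}

\subsection{Convergence with a fixed number of tests}

Consider first an undisturbed system. Drive it with independent inputs of law $\nu$, and let $\sigma_t(x)$ be the probability that $x_0=x,x_1,\dots,x_t$ all lie in $X$. Define
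\begin{equation}\label{kc}
\rho(O)=\limsup_{t\to\infty}\Big(\int_O\sigma_t\Big)^{1/t},\qquad
k_c=\sup\Big\{\frac1{\rho(O)}:O\text{ open},\ O\cap R(X)\ne\emptyset\Big\}.
\end{equation}
The number $-\log\rho(O)$ is the escape rate of trajectories that start in $O$. If $R(X)\ne\emptyset$, then $k_c\in[1,\infty]$.

\begin{theorem}\label{threshold}
Consider an undisturbed system that satisfies Assumption \ref{a3}, with $R(X)\neq\emptyset$.
\begin{enumerate}[(i)]
\item For open $O$, the volume of $K_j\cap O$ converges in probability to a positive number if $k\rho(O)>1$, and to zero if $k\rho(O)<1$.
\item If $k>k_c$, then $d_H(K_j,R(X))\to0$ in probability. If $k<k_c$, then $\vol(K_j\cap O)\to0$ in probability for some open $O$ that meets $R(X)$.
\item If Assumption \ref{a3} holds uniformly and $k\rho(X)<1$, then the expected number of cells in $K_j$ is bounded in $j$.
\end{enumerate}
\end{theorem}

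\begin{proof}
(i) By Assumption \ref{a3}(a), $P^t1_X=\sigma_t$ almost everywhere. Since $q\le k^tP^t1_X$, the condition $k\rho(O)<1$ gives $\int_Oq=0$, and the upper bound of Theorem \ref{density} applies.

Suppose that $k\rho(O)>1$. Then $k>1$, so $g$ is strictly concave and it suffices to prove $\int_Oq>0$. Fix $s$ with $1/k<s<\rho(O)$, and put
\[
\psi=\sum_{t=0}^Ns^{-t}P^t1_X,\qquad C_0=\sum_{t<t_0}s^{-t}.
\]
Then $P^{t_0}\psi\ge s^{t_0}(\psi-C_0)$, and $\int_O\psi\to\infty$ as $N\to\infty$.

Let $L$ be a large integer. One of the disjoint sets $\{L^{i-1}<\psi\le L^i\}$, $1\le i\le L$, has volume at most $1/L$. Call it $E$, and put $\Lambda=L^i$ and $\chi=\psi1_{\{\psi>\Lambda\}}$. Since $\psi-\chi\le\Lambda/L+\Lambda1_E$, on $\{\psi>\Lambda\}$ we have
\[
P^{t_0}\chi\ge\Big[s^{t_0}\Big(1-\frac{C_0}L\Big)-\frac1L-\sup P^{t_0}1_E\Big]\psi .
\]
Fix $\kappa\in(1/s,k)$. By (\ref{uac}), we can choose $L$, independently of $N$, so that the bracket is at least $\kappa^{-t_0}$. Since $g(a)\ge\kappa a$ for small $a$, it follows that $\Phi^{t_0}(c\chi)\ge c\chi$ for small $c>0$. Hence $q\ge c\chi$. Finally, choose $N$ with $\int_O\psi>L^L$. Then $\int_O\chi>0$.

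(ii) If $k>k_c$, part (i) shows that $K_j$ whp meets each ball of a finite cover of $R(X)$ by small balls centred in $R(X)$. Lemma \ref{outer} gives the opposite inclusion. The second assertion follows from (i) and (\ref{kc}).

(iii) Here we use the tests themselves. Let $p(B,B')$ be the probability that a test of $B$ has its successor in $B'$, and let $p^t$ be the $t$-th power of this matrix. It describes a Markov chain on cells that is killed on leaving $X$. For a fixed number of steps, the surviving chain stays within $O(h)$ of the trajectory with the same inputs from any point of the initial cell. The submersion bound therefore gives
\begin{equation}\label{subm}
\sum_{B}p(B,B')\le C,\qquad p^{t_0}(B,B')\le Ch^n,\qquad \sup\sigma_{t+t_0}\le C\int\sigma_t .
\end{equation}

Fix $r$ with $\rho(X)<r<1/k$, and then $t_1$ with $\sup\sigma_{t_1}<r^{t_1}$. The probability of staying in $X+\eta\Ball$ for $t_1$ steps is upper semicontinuous in the initial state, and it decreases to $\sigma_{t_1}$ as $\eta\downarrow0$. For small $\eta$ it is thus below $r^{t_1}$ on all of $X$. So the row sums of $p^{t_1}$ are at most $r^{t_1}$ for large $j$. With (\ref{subm}), this gives $p^t(B,B')\le Cr^th^n$ for all $t\ge t_0$. We claim that
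\begin{equation}\label{trace}
\sum_Bp^i(B,B')\le Cr^i\quad(i\ge0),\qquad \sum_Bp^t(B,B)\le Cr^t\quad(t\ge1).
\end{equation}
Only the second bound for $t<t_0$ has not yet been proved.

Consider a trajectory in $X$ with $x_t=x_0$. Let $J_x$ and $J_u$ be the Jacobians of $x_t$ in $x_0$ and in the inputs. Suppose that a row vector $v\ne0$ satisfies $vJ_x=v$ and $vJ_u=0$. Repeat the trajectory $t_0$ times. Then $v$ annihilates the derivative of the final state in every input. This contradicts the rank condition on the last $t_0$ steps.

Hence $(x_0,u_0,\dots,u_{t-1})\mapsto x_t-x_0$ has rank $n$ on the compact set of such trajectories. For small $h$, the trajectories that stay within $Ch$ of $X$ and return within $Ch$ of $x_0$ lie in any given neighbourhood of that set. By the submersion bound they have measure $O(h^n)$. Dividing by the cell volume $h^n$ proves the claim.

From every selected cell there is a path of some length $i\ge0$ leading to a cycle of some length $t\ge1$, such that the $i+t$ edges leave distinct cells. Tests of distinct cells are independent. By (\ref{trace}), the expected number of selected cells is at most
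\[
\sum_{i\ge0}\sum_{t\ge1}k^{i+t}\sum_{B,B'}p^i(B,B')\,p^t(B',B')\le C\sum_{i\ge0}\sum_{t\ge1}(kr)^{i+t}<\infty .\qedhere
\]
\end{proof}

With disturbances we have an explicit sufficient number of tests, for which accessibility is not needed. Given a strictly invariant set $\Omega$, define the open sets
\[
\Omega_0=\inte\Omega,\qquad
\Omega_{t+1}=\{x\in\inte X:f(x,u,W)\subset\Omega_t\text{ for some }u\in U\}.
\]

\begin{theorem}\label{robust}
Let $W$ have $\ell$ elements. Let $\Omega\ne\emptyset$ be strictly invariant, and suppose that $\bigcup_t\Omega_t$ is dense in $R(X)$. If
\begin{equation}\label{enough}
k>\frac{2\log(2\ell)}{\theta(\Omega)},
\end{equation}
then $d_H(K_j,R(X))\to0$ in probability.
\end{theorem}

\begin{proof}
Choose $\theta<\theta(\Omega)$ with $k\theta>2\log(2\ell)$. Put $b=1-1/(2\ell)$, so that $b^\ell\ge1/2$. Take $\phi\in\F$ with $\phi\le b$, equal to $b$ on $\Omega$, and supported in the open set $\{\theta_\Omega>\theta\}$. On its support,
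\[
\Phi\phi\ge g(\theta b^\ell)\ge1-e^{-k\theta/2}>b\ge\phi .
\]
By Lemma \ref{compare}, $S_\phi\subset K_j$ whp.

By induction, $\Phi^t\phi>0$ on $\Omega_t$. Each ball centred at a point of $\Omega_t$, $t\ge1$, therefore supports a nonzero $\psi\in\F$ with $\psi<\Phi^t\phi$ on $\supp\psi$. By Lemma \ref{compare} and (\ref{lln}), whp
\[
\emptyset\ne S_\psi\subset T^t(S_\phi)\subset K_j.
\]
Since $\Omega_0\subset\Omega_1$, such centres are dense in $R(X)$. Compactness and Lemma \ref{outer} complete the proof.
\end{proof}

\subsection{Subdivision}\label{subdiv}

Now use an integer number $k_j$ of tests at level $j$. The set $W$ need not be finite. Under subdivision a deleted cell is lost for good, so the losses accumulate over the levels. We need a uniform bound on the probability of hitting a random set of cells. Write
\[
\|H\|=\sup\{\pi_{x,w}(H):x\in X,\ w\in W\}.
\]

\begin{lemma}\label{holes}
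Let $i\le j$. Let $H\subset\C_j$ be random and contain each cell with probability at most $\delta$. Suppose that the parts of $H$ in different cells of $\C_i$ are independent. Then for $s>0$,
\[
\Pr(\|H\|>C\delta+s)\le C\,2^{(n+d)j}\exp(-cs^22^{\alpha i}).
\]
\end{lemma}

\begin{proof}
Cover $X\times W$ by $C2^{(n+d)j}$ subsets of diameter at most $2^{-j}$. Fix one of them and a point $(x',w')$ in it. Since $f$ is Lipschitz on bounded sets, throughout this subset
\[
\pi_{x,w}(B)\le b(B):=\pi_{x',w'}(B+C2^{-j}\Ball).
\]
The enlarged cells have bounded overlap. So the weights $b(B)$ sum to at most $C$, and by (\ref{ac}) those inside one cell of $\C_i$ sum to at most $C2^{-\alpha i}$. The variable $\sum_{B\in H}b(B)$ has mean at most $C\delta$. Apply McDiarmid's inequality to the independent parts of $H$, and take a union bound over the cover.
\end{proof}

\begin{theorem}\label{collapse}
Let a nonempty set $W_*$ be contained in every $W_j$. Suppose that no nonempty compact $Y\subset X$ satisfies $f(Y,U,W_*)\subset Y$. If $k_j=o(\log j)$, then for every starting level the subdivision algorithm almost surely returns the empty set after finitely many steps.
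\end{theorem}

\begin{proof}
For $0<\theta<1$, define
\[
D_0=X,\qquad D_{t+1}=\{x\in X:\nu\{u:f(x,u,W_*)\subset D_t\}\ge\theta\}.
\]
These sets are compact and decrease in both $t$ and $\theta$. If all were nonempty, their intersection $Y$ would be nonempty. Each $x\in Y$ would satisfy $f(x,u,W_*)\subset Y$ for almost every $u$, and hence for every $u$. So we can fix $\theta<1$ for which some $D_t$ is empty.

We prove by induction on $t$ that, for each compact $Z\subset X\setminus D_t$,
\begin{equation}\label{thin}
\text{almost surely,}\quad\|R_j\cap Z\|\le1/j\quad\text{for all large }j.
\end{equation}
For $t=0$ the set $Z$ is empty. Suppose that (\ref{thin}) holds for $t$, and let $Z\subset X\setminus D_{t+1}$ be compact. By compactness and upper semicontinuity, there is $\eta>0$ such that
\[
\nu\{u:f(x,u,W_*)\subset D_t+\eta\Ball\}\le\theta-\eta\qquad\text{for }x\in X\cap(Z+\eta\Ball).
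\]
Apply (\ref{thin}) to the set of points of $X$ at distance at least $\eta$ from $D_t$. It follows that almost surely there is $J$ with the following property. For all $j>J$, a test of a cell inside $Z+\eta\Ball$ has all its successors in $R_{j-1}$ with conditional probability at most $\theta$.

Fix a large deterministic $J$, and let $\mathcal E_J$ be the event that it has this property. Say that a cell \emph{fails} if none of its tests has all its successors in $R_{j-1}$. A failed cell is deleted. Given the earlier levels, failures are independent. Where the bound above holds, their probability is at least $(1-\theta)^{k_j}\ge j^{-1/2}$.

Thin these failures to probability exactly $j^{-1/2}$, and use fresh coins for all other cells. This marks the cells of each level $j>J$ with probability $j^{-1/2}$, independently over cells and levels. On $\mathcal E_J$, no marked cell inside $Z+\eta\Ball$ is selected.

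Let $H_j$ consist of the level-$j$ cells that lie in no marked cell of the levels $\lceil j/2\rceil,\dots,j$. On $\mathcal E_J$ we have $R_j\cap Z\subset H_j$ for large $j$. Lemma \ref{holes} applies with $i=\lceil j/2\rceil$, $\delta=e^{-\sqrt j/2}$ and $s=1/(2j)$. By the Borel--Cantelli lemma, $\|H_j\|\le1/j$ eventually. Taking the union over $J$ proves (\ref{thin}) for $t+1$.

Now take $t$ with $D_t=\emptyset$, and $Z=X$. Almost surely $\|R_j\|\le1/j$ from some level on. Whenever this bound holds and $j$ is large, the number $N_j$ of cells of $R_j$ satisfies
\[
\E(N_{j+1}\mid R_{j_0},\dots,R_j)\le2^nk_{j+1}j^{-1}N_j\le N_j/2 .
\]
For each large $J$, the probability that the bound holds at levels $J,\dots,j$ and $N_{j+1}\ge1$ is thus at most $2^{nJ}2^{-(j+1-J)}$. This tends to zero as $j\to\infty$, which proves the theorem.
\end{proof}

When $W_*=\{w_*\}$, the proof uses only that a selected cell has a test whose successor under $w_*$ lies in $R_{j-1}$. It then applies equally to the selection rule of \cite{source}, run with independent random inputs.

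The next theorem shows that the order $\log j$, that is $\log\log(1/h)$, cannot be raised. Call the system \emph{regular} if $\vol R(X)$ is the supremum of the volumes of its strictly invariant sets.

For an additive disturbance with $W=r\Ball$, regularity holds for all but countably many $r$. Indeed, intersecting the largest RCIS for a radius $r'>r$ with a slightly smaller concentric box than $X$ gives a strictly invariant set for $r$. The volume of the largest RCIS is monotone in the radius, so it has at most countably many jumps.

\begin{theorem}\label{growth}
Let the system be regular.
\begin{enumerate}[(i)]
\item If $k_j/\log(2\ell_j)\to\infty$, then $\vol(K_j\,\triangle\,R(X))\to0$ in probability.
\item Suppose that $W$ is finite and $k_j/\log j\to\infty$, or that $W$ is arbitrary and $k_j/j\to\infty$. Then the RCIS $R_\infty$ satisfies $\vol(R(X)\setminus R_\infty)\to0$ in probability as $j_0\to\infty$.
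\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{outer}, it suffices to show that the volume lost from a given nonempty strictly invariant set $\Omega$ tends to zero. Put
\[
\theta=\theta(\Omega),\qquad\delta_j=(1-\theta/4)^{k_j},\qquad H_j=\{B\in\C_j:\tau_B>1-\delta_j\}.
\]
Then $\E\vol H_j=\delta_j$. By Lemma \ref{holes}, outside events whose probabilities are summable in $j$,
\begin{equation}\label{hj}
\|H_j\|\le C\delta_j+2^{-\alpha j/3}.
\end{equation}
At large levels, $\theta_\Omega\ge\theta/2$ on the closure of every cell that meets $\Omega$.

(i) We claim that $\ell_j\|H_j\|\le\theta/4$ whp. At levels with $\ell_j\le2^{\alpha j/4}$, this follows from (\ref{hj}) and $\ell_j\delta_j\to0$. Along the remaining levels $k_j/j\to\infty$, so $H_j$ is empty whp.

Let $S$ consist of the cells that meet $\Omega$ and are not in $H_j$. For $B\in S$, the claim gives $a_B(S)\ge\theta/2-\ell_j\|H_j\|\ge\theta/4$. Hence $F_B(S)\ge1-\delta_j\ge\tau_B$, and $S\subset K_j$ by (\ref{post}).

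(ii) Apply Lemma \ref{law} at each level, conditionally on the earlier ones. This realizes the whole process with independent thresholds. In both cases $\sum_j\delta_j<\infty$. With probability tending to one as $j_0\to\infty$,
\[
\ell_j\sum_{i=j_0}^j\|H_i\|\le\theta/4\quad\text{for all }j\ge j_0 .
\]
In the first case this follows from (\ref{hj}). In the second, $\sum_j2^{nj}\delta_j<\infty$, so with such probability all these $H_i$ are empty.

Let $\Omega'$ be the union of the level-$j_0$ cells that meet $\Omega$. Let $S_j$ consist of the level-$j$ cells in $\Omega'\setminus(H_{j_0}\cup\dots\cup H_j)$. As in (i), $S_j\subset T(S_j)$. By induction, $S_j\subset R_j$ for all $j$. So $\Omega\setminus R_\infty\subset\bigcup_{j\ge j_0}H_j$, and this union has expected volume at most $\sum_{j\ge j_0}\delta_j\to0$.
\end{proof}

\subsection{Special case: Linear systems}

Consider
\begin{equation}\label{lin}
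x^+=\mathsf Ax+\mathsf Bu+w,\qquad 0\in\inte X,\quad0\in\inte U,\quad\mathsf B\ne0 .
\end{equation}
Let $\Delta=\prod_{|\lambda|>1}|\lambda|$, the product being over the eigenvalues of $\mathsf A$ with multiplicity. If $\mathsf A$ has no eigenvalue of modulus one, we call it hyperbolic. In that case each two-sided sequence of inputs in $U$ has a unique bounded two-sided trajectory with $w=0$. Let $D$ be the compact set of states on these trajectories.

\begin{theorem}\label{linear}
Consider system (\ref{lin}).
\begin{enumerate}[(i)]
\item Let $W=\{0\}$ and let $(\mathsf A,\mathsf B)$ be controllable. Then $k_c=1/\rho(X)\ge\Delta$. If $k>k_c$, then $d_H(K_j,R(X))\to0$ in probability. If $k<k_c$, the expected number of selected cells is bounded and this convergence fails.
\item If in addition $\mathsf A$ is hyperbolic and $D\subset\inte X$, then $k_c=\Delta$.
\item Let $W$ be the set of the $\ell$ vertices of a polytope, and let $\Omega\ne\emptyset$ be strictly invariant. Controllability is not required. If (\ref{enough}) holds, then $K_j$ converges in probability, in the Hausdorff distance, to the largest RCIS for disturbances in the whole polytope.
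\end{enumerate}
\end{theorem}

\begin{proof}
(i) Assumption \ref{a3} holds uniformly with $t_0=n$. The set $R(X)$ is convex and has the origin in its interior. We show that $\rho(O)=\rho(X)$ for every open $O$ that meets it.

Fix $0<\lambda<\lambda'<1$. Let $(x_t)$ and $(y_t)$ be trajectories of length $t_1=Nn$ that satisfy the constraints. On the $i$-th block of $n$ steps, $0\le i<N$, follow $\lambda((1-i/N)x_t+(i/N)y_t)$. Add to it an $n$-step trajectory from $0$ to $\lambda(y_{(i+1)n}-x_{(i+1)n})/N$, with states and inputs of size $O(1/N)$. For large $N$, independent of the two trajectories, this steers $\lambda x_0$ to $\lambda y_{t_1}$ within $\lambda'X\times\lambda'U$.

Let $Y$ be the set of all such endpoints $y_{t_1}$. Each point of $\lambda R(X)$ can thus be steered to each point of $\lambda Y$ by an input sequence that has a ball of admissible sequences, of fixed radius, around it. The final state is a surjective affine function of the inputs. Its law, restricted to trajectories that stay in $X$, therefore has density at least $c$ on $\lambda Y$. From any initial state, this restricted law is supported in $Y$ and has density at most $C$.

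Scaling the inputs gives $\sigma_t(\lambda y)\ge\lambda^{mt}\sigma_t(y)$. Hence, for $x\in\lambda R(X)$,
\[
\sigma_{t_1+t}(x)\ge c\int_{\lambda Y}\sigma_t\ge c\lambda^{n+mt}\int_Y\sigma_t\ge c'\lambda^{mt}\sup\sigma_{t_1+t}.
\]
For $\lambda$ near one, $O\cap\lambda R(X)$ has positive volume, so $\rho(O)\ge\lambda^m\rho(X)$. Letting $\lambda\uparrow1$ gives $k_c=1/\rho(X)$. The assertions about $K_j$ now follow from Theorem \ref{threshold}, since a bounded number of cells cannot approximate a set with interior.

Finally, fix the inputs. The condition $x_t\in X$ confines the component of $x_0$ in the unstable subspace to a set of volume $O(\Delta^{-t})$ in that subspace. So $\int\sigma_t\le C\Delta^{-t}$ and $k_c\ge\Delta$.

(ii) Fix $t$ inputs, extend them by zero, and let $(\bar x_i)$ be their bounded trajectory. Let $\mathsf A_u$ be the restriction of $\mathsf A$ to the unstable subspace. Consider
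\[
x_0=\bar x_0+e_s+\mathsf A_u^{-t}e_u,
\]
where $e_s$ and $e_u$ lie in the stable and unstable subspaces and have norm at most $\eta$. Then $x_i\in\bar x_i+C\eta\Ball\subset X$ for $0\le i\le t$, if $\eta$ is small. This choice of $\eta$ does not depend on $t$ or on the inputs. These initial states fill a volume $c\Delta^{-t}$. Averaging over the inputs gives $\rho(X)\ge1/\Delta$.

(iii) The convex hull of an RCIS is an RCIS. So $R(X)$ is convex, and it is also the largest RCIS for the polytope. By Theorem \ref{robust}, it remains to show that $\bigcup_t\Omega_t$ is dense in $R(X)$. Convergence of backward reachable sets of this kind is studied in \cite{ozay}; we give a direct argument.

By compactness there is $\eps>0$ such that each $a\in\Omega$ has an input whose successors $a^+$ satisfy $a^++\eps\Ball\subset\inte\Omega$. Let $x=\lambda z+(1-\lambda)a$ with $z\in R(X)$, $a\in\Omega$ and $0\le\lambda<1$. Such points lie in $\inte X$ and are dense in $R(X)$. Apply the same convex combination of the inputs for $z$ and $a$. Each successor has the form
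\[
\lambda z^++(1-\lambda)a^+=\lambda'z^++(1-\lambda')a',\qquad
a'=a^++\frac{\lambda-\lambda'}{1-\lambda'}(z^+-a^+),
\]
with $z^+\in R(X)$. For $\lambda'=(\lambda-(1-\lambda)\eps/\operatorname{diam}X)_+$ we have $a'\in\inte\Omega$. The weight reaches zero after a number of steps that does not depend on the disturbances. Hence $x\in\Omega_t$ for some $t$.
\end{proof}

\section{Illustrative examples}\label{s4}

Both examples are worked out analytically.

\subsection{Example 1}

The linear example of \cite{source} has
\[
\mathsf A=\begin{bmatrix}0&1\\1&1\end{bmatrix},\qquad
\mathsf B=\begin{bmatrix}0\\1\end{bmatrix},\qquad X=5\Ball,\qquad U=[-2,2].
\]
It is computed there with ten states per cell and five inputs.

First omit the disturbance, and let $\gamma=(1+\sqrt5)/2$. The coordinates $z=x_2+x_1/\gamma$ and $\tilde z=x_2-\gamma x_1$ satisfy $z^+=\gamma z+u$ and $\tilde z^+=-\tilde z/\gamma+u$. On a bounded two-sided trajectory, $|z|\le2\gamma$ and $|\tilde z|\le2\gamma^2$. Therefore
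\[
|x_1|=|z-\tilde z|/\sqrt5\le2\gamma^3/\sqrt5<3.8,
\]
and the same bound holds for $x_2=x_1^+$. By Theorem \ref{linear}, $k_c=\gamma$. With two random tests per cell, the single grid algorithm converges to the largest control invariant set. With one, it keeps a bounded expected number of cells, however fine the grid.

Now let the disturbance range over $0.3\Ball$, represented by its four vertices. The box $\Omega=[-1,1]\times[-0.65,0.65]$ is mapped into its interior whenever $|x_1+x_2+u|<0.35$. These inputs fill an interval of length $0.7$ in $U$, so $\theta(\Omega)\ge0.175$. By Theorem \ref{linear}(iii), $24$ tests per cell suffice for convergence to the largest RCIS.

Two trajectories that differ only in their first input diverge, so no nonempty compact set is invariant under all inputs. By Theorem \ref{collapse}, subdivision with any fixed number of random tests almost surely returns the empty set, with or without the disturbance.

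\subsection{Example 2}

This example shows that the orders $\log\ell_j$ and $j$ in Theorem \ref{growth} are also sharp. Take
\[
x^+=u+w,\qquad X=[-2,2],\qquad W=[-1,1],\qquad U=[-M,M],\quad M>1.
\]
The system is regular and $R(X)=X$. Let $W_j$ consist of $\ell_j\le2^{j-1}$ equally spaced points including $\pm1$, with $\ell_j\to\infty$. A test can succeed only if $|u|\le1$. Every selection therefore lies in $S=\{B:\tau_B\le1-\delta_j\}$, where $\delta_j=(1-1/M)^{k_j}$.

Suppose that $k_j\le C\log\ell_j$ along a subsequence, and choose $M$ so that $\delta_j\ge\ell_j^{-1/2}$ there. The successors of a successful test occupy $\ell_j$ distinct cells, so $\E F_B(S)\le k_je^{-\sqrt{\ell_j}}\to0$. For each $\eps>0$,
\[
\Pr(B\in K_j)\le\Pr(\tau_B\le F_B(S))\le\eps+\E F_B(S)/\eps .
\]
Thus $\E\vol K_j\to0$ along the subsequence.

Suppose instead that $k_j\le Cj$ infinitely often, and choose $M$ so that $\delta_j\ge2^{-j/2}$ at those levels. Under subdivision, every subinterval of $X$ almost surely loses a cell, so $R_\infty$ has empty interior. But $R_\infty$ is an RCIS, and a nonempty RCIS of this system contains an interval. Hence $R_\infty=\emptyset$ almost surely.

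\section{Concluding remarks}\label{s5}

Under the conditions of Theorems \ref{threshold} and \ref{robust}, the graph algorithm converges with a number of random tests per cell that does not grow with the resolution. For undisturbed accessible systems, the number needed for positive density is set by escape rates. For the hyperbolic linear systems of Theorem \ref{linear}(ii), it is the data-rate constant. Subdivision behaves differently because it never restores a cell deleted by chance.

The results concern independent inputs and do not apply to a list of inputs shared by all cells. They are asymptotic, and they do not certify the invariance of the output on a finite grid. Assumption \ref{a2} excludes autonomous systems, where nearby tests have nearby successors and the concentration argument fails. The threshold in that case remains open, as do the rate of convergence and a closed form for the threshold with several disturbance values.

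\end{document}
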